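\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Error Correction in Cyclic Unit-Capacity Multicast Networks: Undecidability for Two Errors and the Capacity for One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a multicast network with unit-capacity edges, any $z$ of which may be corrupted. If the network is acyclic, its capacity is given by the Singleton bound, and each sink node can be treated separately. We study the same problem when directed cycles are allowed. Codes are deterministic and may be nonlinear, the alphabet may be arbitrarily large, decoding must be error free, and the set of corrupted edges is fixed in time. For every fixed $z\geq 2$, we show that no algorithm decides whether the multicast capacity equals a given integer, even if each sink node alone is known to have exactly that capacity. When $z$ is part of the input, the problem is undecidable for a single sink node. Both results are reductions from the recognition of almost entropic matroids, which Yashfe proved undecidable. The threshold $z=2$ for multicast is sharp: for $z=1$ we determine the capacity of every network by a formula that can be evaluated in polynomial time.
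\end{abstract}

\begin{IEEEkeywords}
Network error correction, cyclic networks, Singleton bound, capacity, undecidability, almost entropic matroids.
\end{IEEEkeywords}

\section{Introduction}

Multicast over reliable links is well understood. Ahlswede \emph{et al.} \cite{flow} proved that the capacity is the smallest of the maximum flows $n_t$ from the source node to the sink nodes $t$. Li, Yeung and Cai \cite{linear} attained this rate with linear codes, and Koetter and M\'edard \cite{alg} described such codes by transfer matrices. Directed cycles force one to keep track of delays, but they do not change the capacity.

\subsection{Network Error Correction and Cycles}

Cai and Yeung \cite{nec1,nec2} considered networks with unit-capacity edges in which any $z$ edges may be corrupted. For acyclic networks they showed that the largest rate over large alphabets is $\min_t(n_t-2z)^+$, the network Singleton bound. Zhang \cite{zhang} and Yang, Yeung and Ngai \cite{yyn} refined this bound to one bound for each sink node, and the constructions in \cite{yyn} meet all these bounds with a single code. Thus the sink nodes of an acyclic network do not compete. Cyclic networks are named in \cite{yyn} as an open direction.

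Cycles matter here, because a node that hears what was received downstream can expose an error. Kim, Ho, Effros and Avestimehr \cite{kim} solved the network with two nodes, $n>2z$ forward edges and $m$ feedback edges. For unit capacities, its capacity is $\min\{n-z,\,n-2(z-m)^+\}$. For acyclic networks with unequal capacities, they gave cut-set bounds in which the adversary spends part of its budget on silencing the edges that cross a cut backwards.

Error correction is known to be difficult when the adversary is not uniform. Kosut, Tong and Tse \cite{ktt} studied adversarial nodes. They introduced polytope codes, and they found a network whose cut-set bound is not achievable because a node cannot tell which of its inputs is false. Huang, Ho, Langberg and Kliewer \cite{hhlk} reduced multiple-unicast network coding to error correction in which only a prescribed subset of the edges is vulnerable; see also \cite{hlk}. For error-free networks with general demands, exact solvability is undecidable \cite{li}; see \cite{ky} for related results on matroids. Yashfe \cite{yashfe} proved the corresponding theorem for limits of entropy functions.

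These hardness results do not cover the model of \cite{nec1,nec2,yyn}, where all edges have the same capacity, all are vulnerable, and all sink nodes want the same message.

\subsection{Paper Outline}

We keep that model and remove only the assumption of acyclicity. Let $C_z$ be the zero-error capacity for deterministic codes when an unknown but fixed set of at most $z$ edges is corrupted. We prove the following.
\begin{enumerate}
\item For each fixed $z\geq2$, it is undecidable whether $C_z$ equals a given integer $\omega$. This holds even for networks in which each sink node alone has capacity $\omega$ (Theorem~\ref{the:multi}).
\item If $z$ is part of the input, it is undecidable whether a network with a single sink node $t$ has $C_z=n_t-z$ (Theorem~\ref{the:single}).
\item For every network, $C_1=\min_t(n_t-\theta_t)^+$, where $\theta_t\in\{1,2\}$ is given by a condition on minimum cuts that can be tested in polynomial time (Theorem~\ref{the:one}).
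\end{enumerate}
The first is the main result. It implies that for $z\geq2$ no cut-set formula, nor any other algorithm with rational output, gives the capacity of all cyclic networks. The third shows that the sink-by-sink principle of \cite{yyn} survives on cyclic networks for one error, while by the first it fails for every larger number.

The reason for the difficulty is as follows. Suppose that all the feedback from a group of edges passes through one edge $o$. To corrupt the group unnoticed, the adversary must also take $o$. Having paid for $o$, it can place any data on $o$ at no further cost. An optimal code must therefore keep the content of $o$ out of certain other edges. Constraints of this kind suffice to express general network coding demands.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:core} prepares an undecidable error-free problem, which Sections~\ref{sec:first} and \ref{sec:second} embed in cyclic networks. Section~\ref{sec:one} treats one error, and the last section lists what remains open.

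\section{Error Correction on Networks with Cycles}\label{sec:problem}

\subsection{Problem Formulation}

A \emph{multicast network} is a finite directed graph with edge set $\cE$, a source node $s$, and a nonempty set $\cT$ of sink nodes not containing $s$. Parallel edges and cycles are allowed. We write $\In(u)$ and $\Out(u)$ for the sets of edges entering and leaving a node $u$. A \emph{path} is a sequence of distinct edges, each beginning where the previous one ends. Its last edge is \emph{downstream} of its first. A \emph{cut} for $t$ is a set of edges meeting every path from $s$ to $t$, and $n_t$ is the minimum size of a cut. Logarithms are binary, and $[k]=\{1,\ldots,k\}$.

A \emph{code} has a finite message set $\cM$, a finite alphabet $\mathcal A$ and $N$ rounds. In each round, the input of an edge $e$ is a letter of $\mathcal A$. It is a function of the earlier outputs of the edges in $\In(\tail(e))$, and also of the message if $\tail(e)=s$.

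An \emph{execution} is specified by a message, a set $Z$ of \emph{corrupted} edges, and arbitrary outputs for these edges in all rounds. On every other edge the output equals the input. The \emph{transcript} of an edge is its sequence of outputs. A code is \emph{$z$-error-correcting} if, for each $t\in\cT$, the transcripts on $\In(t)$ determine the message among all executions with $|Z|\leq z$. With $\ell=N\log|\mathcal A|$, the rate of the code is $(\log|\cM|)/\ell$. The \emph{capacity} $C_z$ is the supremum of the rates of $z$-error-correcting codes.

For achievability we use \emph{protocols}, in which the number of bits sent may depend on the edge and the round, but not on the data. If a $z$-error-correcting protocol sends at most $\ell$ bits in total on each edge, then $C_z\geq(\log|\cM|)/\ell$. To see this, use an alphabet of $\ell$-bit strings and start a new copy of the protocol in every round.

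\subsection{A Singleton-Type Lemma}

All our converse arguments use the following variant of the arguments in \cite{nec1,kim}. Note that the transcripts on $O\setminus W$ are unrestricted.

\begin{lemma}\label{lem:singleton}
Let $O$, $Q$ and $W$ be sets of edges, with $Q$ disjoint from $O\cup W$ and $|Q|\leq2(z-|O|)$. Suppose that $Q\cup W$ is a cut for a sink node $t$, and that every path from $Q$ to $W$ contains an edge of $O$. Then, for a $z$-error-correcting code, the transcripts on $W$ determine the message among the executions with corrupted set $O$.
\end{lemma}
\begin{IEEEproof}
Take two such executions that agree on $W$, and split $Q$ into sets $Q_1$ and $Q_2$ of size at most $z-|O|$. Run both executions again side by side, each with its original transcripts on $O$. In each round, let the edges of $Q_1$ in the first execution output what they output in the second. Likewise, let the edges of $Q_2$ in the second output what they output in the first.

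A transcript can change only if it is reached from $Q$ by a path avoiding $O$, so the transcripts on $W$ are unchanged. The new executions therefore agree on the cut $Q\cup W$, and hence on $\In(t)$. Each has at most $z$ corrupted edges, so their messages are equal.
\end{IEEEproof}

\subsection{Existing Results}

A matroid on a finite set $J$ is \emph{almost entropic} if its rank function is a limit of functions $I\mapsto H(V_x:x\in I)$, where the $V_x$ are finitely valued random variables. The closure of the set of entropy functions is a convex cone \cite{zy97}. Hence the definition is unchanged if these functions may be divided by positive constants.

\begin{theorem}[Yashfe \cite{yashfe}]\label{the:yashfe}
No algorithm decides whether a given finite matroid is almost entropic.
\end{theorem}

\section{An Undecidable Error-Free Problem}\label{sec:core}

This section puts Theorem~\ref{the:yashfe} into the form that we need. The methods are known. Networks were built from matroids in \cite{dfz} and from entropy functions in \cite{cg08}, and the passage to zero error for co-located sources appears in \cite{cg14,le}. We include proofs for completeness.

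\begin{definition}
A \emph{core} $\cN$ with $k\geq2$ sessions consists of an acyclic graph, a \emph{root} $a$ from which all nodes can be reached, \emph{terminals} $v_1,\ldots,v_m$, and a surjection $\iota:[m]\to[k]$. Terminal $v_d$ has one incoming edge $w_d$ and no outgoing edge.

The core is \emph{solvable} if for every $\varepsilon>0$ there are $p\geq1$ and an error-free code with the following properties. The root holds $k$ arbitrary strings of $p$ bits, each edge carries at most $(1+\varepsilon)p$ bits, and $v_d$ recovers string number $\iota(d)$.
\end{definition}

\begin{definition}
An \emph{$\eta$-solution} of a core consists of a number $\ell>0$ and finitely valued random variables $S_1,\ldots,S_k$ and $Y_e$, one for each edge $e$, such that
\begin{enumerate}
\item each variable has entropy at most $(1+\eta)\ell$, and $H(S_1,\ldots,S_k)\geq(k-\eta)\ell$;
\item $H(Y_e\mid Y_{\In(\tail(e))})\leq\eta\ell$ whenever $\tail(e)\neq a$;
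\item $H(S_{\iota(d)}\mid Y_{w_d})\leq\eta\ell$ for all $d$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:solution}
A core is solvable if and only if it has an $\eta$-solution for every $\eta>0$.
\end{lemma}
\begin{IEEEproof}
A code with uniform inputs gives an $\varepsilon$-solution. Conversely, take $n$ independent copies of an $\eta$-solution, with $n$ large, and put $p=\lceil(1+2\eta)n\ell\rceil$. Among the jointly typical tuples, each variable takes at most $2^p$ values, which we name by $p$-bit strings. The tuple $(S_1,\ldots,S_k)$ takes at least $2^{(k-2\eta)n\ell}$ values. In conditions 2) and 3), each value of the conditioning variables leaves at most $2^{2\eta n\ell}$ candidates for the other variable.

The typical values of $(S_1,\ldots,S_k)$ form a set of density $2^{-O(\eta)p}$ in the group $\{0,1\}^{kp}$. By a random choice, $2^{O(\eta)p}$ translates of this set cover the group.

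Given its $k$ strings, the root selects a translate containing them, undoes the translation, and extends the result to a jointly typical tuple. It then forms a help string listing the index of the translate and the index of the correct candidate in each instance of 2) and 3). This string has $O(\eta)p$ bits. Every edge carries its value in the tuple together with the help string. Each node can then compute its outputs, and each terminal can recover its string.
\end{IEEEproof}

\begin{lemma}\label{lem:matroid}
From a matroid of rank $k-1\geq1$ one can construct a core with $k$ sessions that is solvable if and only if the matroid is almost entropic. Hence solvability of cores is undecidable.
\end{lemma}
\begin{IEEEproof}
Deleting loops does not affect whether a matroid is almost entropic, so assume there are none. Let $J$ be the ground set, named so that $0\notin J$ and $[k-1]$ is a basis. Number the sessions $0,\ldots,k-1$.

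We use the \emph{labels} $0$, $x$ and $x^*$, for $x\in J$. Each label has a node with a single incoming edge, and we identify the label with that edge. A node is \emph{fed by} a set of labels if its incoming edges are one edge from the node of each of them. The edges $0$ and $x\in J$ leave the root. The edge $x^*$ leaves a new node fed by $\{0,x\}$.

A \emph{test} $I\to j$ is a new node fed by $I$, with an edge to a new terminal demanding session $j$. We include these tests:
\begin{itemize}
\item[T1)] $\{0\}\to0$;
\item[T2)] $B\to j$, for each basis $B$ and $j\in[k-1]$;
\item[T3)] $(B\setminus\{x\})\cup\{0,x^*\}\to j$, for each basis $B$, $x\in B$ and $j\in[k-1]$;
\item[T4)] $I\cup\{x^*\}\to0$, for each $I\subseteq J$ and each $x$ in the closure of $I$.
\end{itemize}

Suppose the matroid is almost entropic. Take many independent copies of approximating variables, and compress each variable separately by typical-set coding. For any $\eta>0$, this gives $p$ and variables $U_x\in\{0,1\}^p$ with $|H(U_I)-p\rank(I)|\leq\eta p$ for all $I\subseteq J$. Let $U_0$ be uniform and independent of them, and put $U_{x^*}=U_0\oplus U_x$ and $S_j=U_j$. Let the edges entering and leaving the node of a label carry the variable of that label, and let $w_d$ carry $S_{\iota(d)}$. This is an $O(\eta)$-solution.

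Conversely, let $h$ be a limit point of the functions $H(\cdot)/\ell$ of $\eta$-solutions as $\eta\to0$. Say that $A$ \emph{determines} $A'$ if $h(A\cup A')=h(A)$. Every label has value at most $1$, and any $i$ sessions have joint value $i$.

By T1, the label $0$ and $S_0$ determine each other. By T2, each basis and $(S_1,\ldots,S_{k-1})$ determine each other. Thus $h(J)=k-1$, and $h(I)=|I|$ for independent $I$.

The $k$ labels in T3 determine all $k$ sessions, so $h(\{0,x^*\})=2$. Since $\{0,x\}$ determines $x^*$, it follows that $\{0,x^*\}$ determines $x$. By T4 with $I=J$, we have $h(J\cup\{x^*\})=h(J)+1$. Submodularity then gives $h(I\cup\{x^*\})=h(I)+1$ for every $I\subseteq J$.

If $x$ is in the closure of $I$, then $I\cup\{x^*\}$ determines $0$ by T4, and so determines $x$. Therefore
\[
h(I\cup\{x\})+1=h(I\cup\{x,x^*\})=h(I\cup\{x^*\})=h(I)+1.
\]
So the restriction of $h$ to $J$ is the rank function, and the matroid is almost entropic. Lemma~\ref{lem:solution} and Theorem~\ref{the:yashfe} finish the proof.
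\end{IEEEproof}

\section{Undecidability for Two Errors and the First Construction}\label{sec:first}

\begin{theorem}\label{the:multi}
Let $z\geq2$. From a core $\cN$ with $k$ sessions one can construct a multicast network such that, with $\omega=\max\{k,4\}$,
\begin{enumerate}
\item the capacity is $\omega$ if only one sink node, whichever it is, has to decode;
\item $C_z=\omega$ if $\cN$ is solvable, and $C_z<\omega$ otherwise.
\end{enumerate}
Consequently, for each fixed $z\geq2$, no algorithm decides whether $C_z=\omega$ for a given multicast network and integer $\omega$, even under the promise 1).
\end{theorem}

\textbf{Remark:} A core with two sessions whose root has a single outgoing edge is not solvable. Already this core gives a network whose multicast capacity is less than the capacity of each of its sink nodes.

\subsection{Wide Links and Audits}\label{sec:audit}

Both of our constructions use the following tools. Let $\omega$ be the target rate. Fix a sufficiently long Reed--Solomon code of dimension $\omega$ over a field $\mathbb F$ of characteristic two. A \emph{symbol} is an element of $\mathbb F^L$, where $L$ is large. A message $X$ consists of $\omega$ symbols. Encoding it coordinatewise gives \emph{code symbols}, any $\omega$ of which determine $X$. A string of $O(\log L)$ bits is \emph{short}.

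Short strings can be sent reliably on any $2z+1$ parallel edges, by repetition and majority vote. A \emph{wide link} $u\Rightarrow v$ consists of $(2z+1)(\omega+2z)$ parallel edges from $u$ to $v$. In the same way, it reliably carries $\omega+2z$ symbols with one symbol per edge.

Suppose a node $u$ knows $X$ and sends code symbols to a node $r$ on a \emph{bundle} of $b\geq2z+1$ parallel edges. An \emph{auditor} of the bundle is a node $g$ that knows $X$, has a wide link $r\Rightarrow g$, and has a single outgoing edge, whose head has a wide link to $u$. An \emph{audit} has three steps.
\begin{enumerate}
\item Node $r$ shows the received symbols to every auditor.
\item Each auditor sends to $u$ one index in $[L]$ for each edge of the bundle. If the symbol received on that edge is wrong, it is the index of a wrong coordinate.
\item Node $u$ sends to $r$, as a short string, the indices it received and the true values of those coordinates. Node $r$ erases every symbol that contradicts them.
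\end{enumerate}
A correct symbol is never erased. Every wrong symbol is erased, unless the outgoing edges of all the auditors are corrupted.

In our protocols, each edge outside the core carries at most one symbol and a bounded number of short strings. If the core is solvable, repeated use of its code delivers symbols with at most $(1+\varepsilon)L\log|\mathbb F|+O(1)$ bits per edge. Such a protocol, if it corrects $z$ errors, therefore shows that $C_z\geq\omega$.

\subsection{The Network}

Put $b=\omega+2z-3$, so that $b\geq2z+1$. We add to the core a source node $s$ and the following parts (Fig.~\ref{fig:first}).
\begin{itemize}
\item For each $j\in[k]$, there are nodes $g_j,h_j,u_j,r_j$, an edge $o_j$ from $g_j$ to $h_j$, a bundle of $b$ edges from $u_j$ to $r_j$, and wide links
\[
s\Rightarrow g_j,\quad s\Rightarrow u_j,\quad r_j\Rightarrow g_j,\quad h_j\Rightarrow u_j,\quad h_j\Rightarrow a.
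\]
\item For each $d\in[m]$ and $j\neq\iota(d)$, there is a sink node $t_{d,j}$ with wide links from $r_j$ and $v_d$.
\item There is a sink node $t_0$ with $\omega-k+2z$ edges from $s$ and a wide link from each $h_j$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,dot/.style={circle,draw,inner sep=1pt,minimum size=20pt}]
\node[dot] (s) at (0,0) {$s$};
\node[dot] (g) at (2,1) {$g_j$};
\node[dot] (h) at (4.6,1) {$h_j$};
\node[dot] (u) at (2,-1) {$u_j$};
\node[dot] (r) at (4.6,-1) {$r_j$};
\node[dot] (a) at (6.4,1) {$a$};
\node[dot] (v) at (8.8,1) {$v_d$};
\node[dot] (t) at (8.8,-1) {$t_{d,j}$};
\foreach \x/\y in {s/g,s/u,r/g,h/u,h/a,v/t,r/t} \draw[double,->] (\x)--(\y);
\draw[->] (g)--node[above]{$o_j$}(h);
\draw[very thick,->] (u)--node[below]{$b$ edges}(r);
\draw[dashed,->] (a)--node[above]{core}(v);
\end{tikzpicture}
\caption{The part of the network belonging to one index $j$, with one of its sink nodes. Double arrows are wide links. The root $a$ is also fed by the other nodes $h_l$.}\label{fig:first}
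\end{figure}

The sink node $t_0$ will force the transcripts on $o_1,\ldots,o_k$ to be nearly independent. The sink node $t_{d,j}$ will force $w_d$ to carry a nearly full symbol that does not depend on $o_j$.

\subsection{Proof of Theorem~\ref{the:multi}}

\emph{Achievability.} Suppose $\cN$ is solvable. Name distinct code symbols $c_1,\ldots,c_k$ and $c'_1,c'_2,\ldots$. The source node gives $X$ to all $g_j$ and $u_j$, and sends $c'_1,\ldots,c'_{\omega-k+2z}$ directly to $t_0$.

Node $g_j$ sends $c_j$ on $o_j$, and $h_j$ forwards what it receives to $a$ and $t_0$. The core is run on these $k$ symbols, and each $v_d$ forwards its result to its sink nodes. Node $u_j$ sends $c'_1,\ldots,c'_b$ on its bundle, which is audited by $g_j$. Node $r_j$ forwards the outcome to its sink nodes.

The sink node $t_0$ obtains $\omega+2z$ code symbols, at most $z$ of them wrong, so it can decode.

The sink node $t_{d,j}$ has $b+1=\omega+2z-2$ positions: those of the bundle, and a position $*$ for $c_{\iota(d)}$. Position $*$ can be wrong only if $o_{\iota(d)}$ or a core edge is corrupted. Hence the wrong positions, whether erased or not, can be charged to distinct corrupted edges other than $o_j$.

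Consider two executions that look the same to $t_{d,j}$. They have the same set $E$ of erased positions. Let $U$ and $U'$ be their sets of wrong positions that are not erased.
\begin{itemize}
\item If $o_j$ is corrupted in both, then $|E\cup U|$ and $|E\cup U'|$ are at most $z-1$.
\item If $o_j$ is corrupted in just one, say the first, then $|E\cup U|\leq z-1$ and $U'\subseteq\{*\}$.
\item If $o_j$ is corrupted in neither, then $U,U'\subseteq\{*\}$. So $E\cup U\cup U'$ equals $E\cup U$ or $E\cup U'$, and has size at most $z$.
\end{itemize}
Since $z\geq2$, in all cases $|E\cup U\cup U'|\leq2z-2$. The two messages thus share $\omega$ code symbols and are equal. Hence $C_z\geq\omega$.

If only $t_{d,j}$ has to decode, it suffices to route one symbol from $a$ to $v_d$. If only $t_0$ has to decode, the core is not needed. So each sink node alone has capacity at least $\omega$, whether or not $\cN$ is solvable.

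\emph{Converse.} We apply Lemma~\ref{lem:singleton} in two ways.
\begin{itemize}
\item[(a)] For $t_0$, let $O=\emptyset$. Let $Q$ consist of $2z$ of the direct edges, and let $W$ consist of the other $\omega-k$ direct edges and $o_1,\ldots,o_k$.
\item[(b)] For $t_{d,j}$, let $O=\{o_j\}$. Let $Q$ consist of $2z-2$ edges of the $j$th bundle, and let $W$ consist of its other $\omega-1$ edges and $w_d$. The path condition holds because $r_j$ leads only to sink nodes and to $g_j$, whose only outgoing edge is $o_j$.
\end{itemize}
In both cases $|W|=\omega$. This completes the proof of 1) and shows that $C_z\leq\omega$.

Now take a $z$-error-correcting code with $\log|\cM|\geq(\omega-\eta)\ell$, and let the message $X$ be uniform. Write $Y_e=Y_e(X)$ for the transcript of $e$ when no edge is corrupted, and put $S_j=Y_{o_j}$. By (a), $H(S_1,\ldots,S_k)\geq(k-\eta)\ell$. Hence
\begin{equation}\label{eq:indep}
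(|A|-\eta)\ell\leq H(S_A)\leq|A|\ell\qquad\text{for all }A\subseteq[k].
\end{equation}

Fix $d$ and $j\neq\iota(d)$, and write $S_{-j}=(S_l:l\neq j)$. As in the copy construction of Zhang and Yeung \cite{zy98}, let $X'$ be a conditionally independent copy of $X$ given $S_{-j}$. Consider the execution with message $X$ in which $o_j$ is corrupted and has transcript $Y_{o_j}(X')$.

No $o_l$ with $l\neq j$ is downstream of $o_j$, so $o_l$ has transcript $Y_{o_l}(X)=Y_{o_l}(X')$. The core therefore behaves as in the error-free execution for $X'$, and $w_d$ has transcript $Y_{w_d}(X')$. By (b), this transcript and $\omega-1$ others determine $X$. So
\[
(1-\eta)\ell\leq I(X;Y_{w_d}(X'))\leq I(S_{-j};Y_{w_d}(X'))=I(S_{-j};Y_{w_d}),
\]
where the second inequality uses the Markov chain $X\to S_{-j}\to X'$. As $H(Y_{w_d})\leq\ell$, we obtain
\begin{equation}\label{eq:free}
H(Y_{w_d})\geq(1-\eta)\ell,\qquad H(Y_{w_d}\mid S_{-j})\leq\eta\ell\quad\text{for all }j\neq\iota(d).
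\end{equation}

For any $A,B\subseteq[k]$, submodularity gives
\[
H(Y_{w_d}\mid S_{A\cap B})\leq H(Y_{w_d}\mid S_A)+H(Y_{w_d}\mid S_B)+I(S_A;S_B\mid S_{A\cap B}).
\]
By \eqref{eq:indep}, the last term is at most $2\eta\ell$. Intersecting the $k-1$ index sets in \eqref{eq:free} one at a time, we get $H(Y_{w_d}\mid S_{\iota(d)})\leq3k\eta\ell$. Thus
\[
H(S_{\iota(d)}\mid Y_{w_d})=H(S_{\iota(d)})-H(Y_{w_d})+H(Y_{w_d}\mid S_{\iota(d)})\leq(3k+1)\eta\ell.
\]
The transcript of each core edge is a function of those entering its tail, so we have a $(3k+1)\eta$-solution. If $C_z=\omega$, then $\eta$ can be arbitrarily small, and $\cN$ is solvable by Lemma~\ref{lem:solution}. This proves 2), and undecidability follows from Lemma~\ref{lem:matroid}. \hfill$\blacksquare$

\section{The Second Construction: A Single Sink Node}\label{sec:second}

\begin{theorem}\label{the:single}
From a core $\cN$ with $k$ sessions and an integer $z\geq2k$, one can construct a network with a single sink node $t$ such that $C_z\leq n_t-2(z-k)$, with equality if and only if $\cN$ is solvable. Consequently, taking $z=2k$, no algorithm decides whether $C_z=n_t-z$ for a given single-sink network and a given $z$.
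\end{theorem}

\subsection{The Network}

With one sink node, all terminals contribute to the same cut, so we must prevent one terminal from standing in for another. We give each terminal its own branch. The branch normally carries data that does not come from the core. It needs $w_d$ only as a replacement, when the adversary silences its auditors.

Put $b=2z+1$, $\rho=2(z-k)\geq z$ and $\omega=m(b+1)-\rho$. We add to the core the nodes $s$ and $t$ and the following parts.
\begin{itemize}
\item For each $j\in[k]$, there is a node $g_j$ with $s\Rightarrow g_j$ and an edge $o_j$ from $g_j$ to $a$.
\item For each $d\in[m]$, there are nodes $g'_d,u_d,r_d,r'_d$, an edge $p_d$ from $g'_d$ to $v_d$, a bundle of $b$ edges from $u_d$ to $r_d$, and $b+1$ \emph{exit edges} from $r_d$ to $r'_d$. There are also wide links
\begin{gather*}
s\Rightarrow g'_d,\quad s\Rightarrow u_d,\quad a\Rightarrow u_d,\quad v_d\Rightarrow u_d,\quad v_d\Rightarrow r_d,\\
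r'_d\Rightarrow r_d,\quad r'_d\Rightarrow t,\quad r_d\Rightarrow g'_d,\quad r_d\Rightarrow g_j\ \ (j\neq\iota(d)).
\end{gather*}
\end{itemize}
The exit edges form a cut, and it is saturated by paths through the bundles and the edges $p_d$. So $n_t=m(b+1)=\omega+\rho$. The $d$th bundle has $k$ auditors, whose outgoing edges form the set
\[
O_d=\{p_d\}\cup\{o_j:j\neq\iota(d)\}.
\]

\subsection{Proof of Theorem~\ref{the:single}}

\emph{Achievability.} Suppose $\cN$ is solvable. Name distinct code symbols $c_*$ and $c_{d,x}$, for $d\in[m]$ and $0\leq x\leq b$. The source node gives $X$ to all $g_j$, $g'_d$ and $u_d$. Every $g_j$ sends $c_*$, and the core is run on the symbols received by $a$. Node $g'_d$ sends $c_{d,0}$ on $p_d$. Node $u_d$ sends $c_{d,1},\ldots,c_{d,b}$ on its bundle, which is audited. Node $v_d$ shows its two symbols to $u_d$ and $r_d$, and $u_d$ tells $r_d$ in a short string which of them are correct.

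Node $r_d$ now fills one \emph{slot} for each exit edge. Slots $1,\ldots,b$ hold the audited symbols or erasures. Slot $0$ holds $c_{d,0}$ if it arrived correctly. Otherwise it holds $c_*$ if that arrived correctly, and an erasure if neither did. These choices are sent to $r'_d$ as a short string. Node $r'_d$ echoes the symbols it receives, and $r_d$ replies with a short string that erases those altered on the exit edges. The outcome is forwarded to $t$, which erases all but one of the surviving copies of $c_*$.

Let $\sigma$ be the number of erased slots, and let $\tau$ be the number of wrong slots that are not erased. Charge each such slot to its exit edge if that edge is corrupted. Otherwise charge it to its bundle edge, or to $p_d$ if it is slot $0$ of branch $d$. The charged edges are distinct and corrupted. So if $\tau=0$, then $\sigma\leq z\leq\rho$.

If $\tau>0$, then all edges of some $O_d$ are corrupted. Its $k-1$ edges $o_j$ are not charged, and we find one more corrupted edge that is not charged. If $o_{\iota(d)}$ or a core edge is corrupted, it is such an edge. Otherwise $v_d$ obtains $c_*$ correctly, so $r_d$ puts a correct symbol in slot $0$. The counts do not depend on which copy of $c_*$ is kept, so we may assume that $t$ does not erase this slot as a duplicate. Then $p_d$ is not charged. Hence $\sigma+\tau\leq z-k$.

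In both cases $\sigma+2\tau\leq\rho$. The $\omega+\rho-\sigma$ remaining slots correspond to distinct code symbols, so $t$ can decode.

\emph{Converse.} Take any $z$-error-correcting code. Call the nodes of the core other than its terminals the \emph{inside}, and all other nodes the \emph{outside}. Run one copy of the inside together with $k$ copies of the outside, which have independent uniform messages $X_1,\ldots,X_k$. Whatever leaves the inside is delivered to all $k$ copies, and the root receives $o_j$ from copy $j$. Let $Y_e$ be the resulting transcript of a core edge $e$.

Fix $d$ and put $i=\iota(d)$. Copy $i$ and the inside form an execution with message $X_i$ in which the edges $o_j$, $j\neq i$, are corrupted. Keep their transcripts, and in addition give $p_d$ a constant transcript. Every path from $p_d$ to the inside uses some $o_j$ with $j\neq i$, so $w_d$ still has transcript $Y_{w_d}$.

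Apply Lemma~\ref{lem:singleton} with $O=O_d$. Let $Q$ consist of $\rho$ edges of the $d$th bundle. Let $W$ consist of the other edges of this bundle, the exit edges of all other branches, $w_d$ and $p_d$. Then $Q\cup W$ is a cut. A path from $Q$ that avoids $O_d$ can visit only $r_d$, $r'_d$, $t$ and the auditors of this bundle after its first edge, so it does not reach $W$. Apart from $w_d$ and the constant edge $p_d$, the set $W$ has $\omega-1$ edges. Hence
\[
\log|\cM|\leq I(X_i;Y_{w_d})+(\omega-1)\ell.
\]
In particular, $C_z\leq\omega$.

Suppose the rate is at least $\omega-\eta$. Then, for all $d$,
\begin{equation}\label{eq:party}
I(X_{\iota(d)};Y_{w_d})\geq(1-\eta)\ell,\qquad H(Y_{w_d}\mid X_{\iota(d)})\leq\eta\ell.
\end{equation}
For each $j$, choose a terminal demanding session $j$, and let $S_j$ be the transcript of its incoming core edge. Again let $i=\iota(d)$. Since the $X_j$ are independent, \eqref{eq:party} gives
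\[
H(Y_{w_d},S_{-i})\geq k(1-\eta)\ell,\qquad I(S_i,Y_{w_d};S_{-i})\leq(k+1)\eta\ell.
\]
The first inequality includes $H(S_1,\ldots,S_k)\geq k(1-\eta)\ell$. All the $Y_e$ are functions of the $k$ transcripts entering $a$, so it also gives $H(S_i\mid Y_{w_d},S_{-i})\leq k\eta\ell$. With the second inequality, this yields $H(S_i\mid Y_{w_d})\leq(2k+1)\eta\ell$.

We thus have a $(2k+1)\eta$-solution. Lemmas~\ref{lem:solution} and \ref{lem:matroid} complete the proof. \hfill$\blacksquare$

\section{Tightness of the Threshold: The Capacity for One Error}\label{sec:one}

For a sink node $t$, put $\theta_t=2$ if some minimum cut for $t$ contains two edges $e,f$ such that no other edge of that cut is downstream of $e$ or $f$. This is the downstream condition of \cite{kim}. Put $\theta_t=1$ otherwise.

\begin{theorem}\label{the:one}
Every multicast network satisfies $C_1=\min_{t\in\cT}(n_t-\theta_t)^+$.
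\end{theorem}

\textbf{Remark:} To test a pair $e,f$, give infinite capacity to the edges downstream of them, delete $e$ and $f$, and check whether the maximum flow to $t$ is $n_t-2$. So the formula can be evaluated in polynomial time.

The upper bound follows from Lemma~\ref{lem:singleton}. If $\theta_t=2$, take $O=\emptyset$, $Q=\{e,f\}$, and let $W$ be the rest of the cut. Otherwise take $Q=\emptyset$, let $W$ be a minimum cut, and hold one of its edges constant if it has any.

For achievability, assume $\omega=\min_t(n_t-\theta_t)\geq1$. Then $n_t\geq\omega+1$ for all $t$. Also $n_t\geq3$, because $n_t=2$ implies $\theta_t=2$.

We use a generic convolutional code over the integers, after which every node reports the inner products of its received signals. Checks of this kind come from polytope codes \cite{ktt,fkw}, and the use of spheres goes back to Behrend \cite{behrend}. We show that for one error they suffice on every network.

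\subsection{The Linear Code}

Add a set $\cI$ of $\omega$ imaginary edges entering $s$. Let $\mathbf K$ be the matrix of local encoding kernels. Its entry $\beta_{h,h'}$ is an indeterminate if $h$ ends where $h'$ begins, and is zero otherwise. With a delay variable $D$, put $\bF=(\mathbf I-D\mathbf K)^{-1}$ as in \cite{alg}. Write $\bF_{A,A'}$ for the submatrix with rows $A$ and columns $A'$.

A set of edges \emph{separates} $A$ from $A'$ if it meets every path whose first edge is in $A$ and whose last edge is in $A'$. We use two standard facts (cf.\ \cite{mason}).
\begin{itemize}
\item[F1)] If $Q$ separates $A$ from $A'$, then $\bF_{A,A'}=\bF_{A,Q}\mathbf H$ for some matrix $\mathbf H$.
\item[F2)] The rank of $\bF_{A,A'}$ is the minimum size of a set separating $A$ from $A'$.
\end{itemize}
F1 follows by splitting each walk at its last edge in $Q$, and it gives the upper bound in F2. For the lower bound, take edge-disjoint paths by Menger's theorem, and set the kernels to $1$ along them and to $0$ elsewhere.

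For $e,f,g\in\cE$ and $Q\subseteq\cE$ with $|Q|=\omega+1$, define
\[
\Psi(e,f,g,Q)=\det\begin{bmatrix}\bF_{\cI,Q}\\ \bF_{f,g}\bF_{e,Q}+\bF_{e,g}\bF_{f,Q}\end{bmatrix}.
\]
Fix integer values of the kernels so that all nonzero minors of $\bF$ and all nonzero $\Psi$ remain nonzero in $\mathbb Q(D)$. This is possible because there are finitely many of them. F1 and F2 continue to hold.

For a sink node $t$ and $e,f\in\cE$, put $Z=\{e,f\}$ and $\Phi=\bF_{\cI\cup Z,\In(t)}$. Call the triple $(t,e,f)$ \emph{critical} if $\rank\Phi<\omega+\rank\bF_{Z,\In(t)}$.

\begin{lemma}\label{lem:critical}
If $(t,e,f)$ is critical, then $e\neq f$, and the left kernel of $\Phi$ is spanned by one vector $\kappa=(\mathbf a,\alpha,-\alpha')$, indexed by $\cI,e,f$, with $\mathbf a\neq\mathbf 0$. Moreover, there is an edge $g\in\cE$ such that
\begin{enumerate}
\item some path that starts with $g$ and ends at $t$ avoids $Z$;
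\item $\kappa\,\bF_{\cI\cup Z,\In(\tail(g))}\neq\mathbf 0$;
\item $\alpha\bF_{e,g}+\alpha'\bF_{f,g}\neq0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $r=\rank\bF_{Z,\In(t)}\leq2$. Among the smallest sets separating $\cI\cup Z$ from $\In(t)$, choose $Q$ to minimize the set $R(Q)$ of edges reached from $\cI\cup Z$ by paths avoiding $Q$. By F2, $|Q|<\omega+r$.

If $Q$ contained $\cI$, it would need $r$ further edges to separate $Z$ from $\In(t)$. So it does not, and then $Q\cap\cE$ is a cut for $t$. As $n_t\geq\omega+1$, we conclude that $r=2$, that $n_t=\omega+1$, and that $Q$ is a minimum cut.

Thus $\Phi$ has $\omega+2$ rows and rank $\omega+1$, which gives $\kappa$. We have $\mathbf a\neq\mathbf 0$ since $r=2$, and $(\alpha,\alpha')\neq(0,0)$ since $\bF_{\cI,\In(t)}$ has rank $\omega$. By F1, $\bF_{Z,Q}$ has rank $2$. Also by F1, the left kernel of $\bF_{\cI\cup Z,Q}$, which is nonzero, lies in that of $\Phi$. So
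\begin{equation}\label{eq:kernel}
\mathbf a\bF_{\cI,Q}+\alpha\bF_{e,Q}-\alpha'\bF_{f,Q}=\mathbf 0.
\end{equation}

Some $g\in Q\setminus Z$ is downstream of $e$ or $f$. Otherwise $\rank\bF_{Z,Q}=2$ forces $Z\subseteq Q$, so that $\theta_t=2$ and $\omega\leq n_t-2$, which is false. We show that this $g$ has the three properties.

1) Since $Q$ is smallest, some path from $\cI\cup Z$ to $\In(t)$ meets $Q$ only in $g$. Its part from $g$ onwards avoids $Z$, because $Q$ separates $Z$ from $\In(t)$.

2) Let $u=\tail(g)$. The edge before $g$ on the same path lies in $R(Q)\cap\In(u)$. If 2) failed, then by \eqref{eq:kernel} and F2, a set $Q'$ of at most $\omega+1$ edges would separate $\cI\cup Z$ from $Q\cup\In(u)$. It would also separate $\cI\cup Z$ from $\In(t)$, and $R(Q')\subseteq R(Q)\setminus\In(u)$. This contradicts the choice of $Q$.

3) We first show that $\Psi(e,f,g,Q)\neq0$ when the kernels are indeterminates. Let $\mathbf A$ be the matrix of kernels from $\cI$ to $\Out(s)$, so that $\bF_{\cI,Q}=D\mathbf A\bF_{\Out(s),Q}$. The matrix $\bF_{\Out(s),Q}$ has rank $\omega+1$, since $Q$ is a minimum cut. The last row in $\Psi$ is nonzero, since $\bF_{Z,Q}$ has rank $2$ and $g$ is downstream of $e$ or $f$. Neither involves $\mathbf A$, so $\Psi$ is a nonzero polynomial in the entries of $\mathbf A$. By our choice, it remains nonzero for the integer kernels.

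For a row vector $x$, let $\lambda(x)$ be the determinant of $\bF_{\cI,Q}$ with $x$ appended. By \eqref{eq:kernel},
\[
\alpha\lambda(\bF_{e,Q})-\alpha'\lambda(\bF_{f,Q})=0.
\]
If 3) failed, the nonzero vector $(\alpha,\alpha')$ would satisfy two homogeneous linear equations whose determinant is $\Psi(e,f,g,Q)\neq0$. This is impossible.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{the:one}}

\emph{The protocol.} For each critical triple, scale $\kappa$ to have entries in $\mathbb Z[D]$, and fix a nonzero entry $a_i$ of $\mathbf a$. Let $\Lambda$ be the product of $\det(\mathbf I-D\mathbf K)$ and all these entries. Let $c$ be a constant large enough for the bounds on degrees and pole orders below. It depends only on the choices made so far. For integers $L,B,\nu$, put $T=L+2c$.

A message is an $\omega\times\nu$ matrix $X$ of polynomials of degree less than $L$, with coefficients in $\{0,\ldots,B-1\}$. Its rows are the signals on $\cI$. In round $\tau=0,\ldots,T-1$, an edge $h'\in\cE$ sends the vector $\sum_h\beta_{h,h'}y_{h,\tau-1}\in\mathbb Z^\nu$. Here $y_{h,\tau}$ is the vector received on $h$ in round $\tau$, and $y_{h,-1}=0$.

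Let $\Gamma=1+\sum|\beta_{h,h'}|$. Anything received in round $\tau$ that is not a vector with entries in $[-B\Gamma^\tau,B\Gamma^\tau]$ is replaced by zero. By induction, this never happens on an edge that is not corrupted.

Let $Y_A$ be the matrix with rows $y_h=\sum_\tau y_{h,\tau}D^\tau$, $h\in A$. If the corrupted edge is $e$, then for some row vector $\epsilon$ of polynomials,
\begin{equation}\label{eq:linear}
Y_A\equiv\bF_{\cI,A}^\top X+\bF_{e,A}^\top\epsilon\pmod{D^T}\qquad\text{for all }A.
\end{equation}
Finally, each node $u$ computes $P_u=\Lambda Y_{\In(u)}\bmod D^{L+c}$, where $\In(s)$ includes $\cI$. It sends the \emph{report} $P_uP_u^\top$ along every path to every sink node.

For fixed $L$ and $B$, the reports take $O(\log\nu)$ bits. The rate is therefore at least
\[
\frac{\omega L\nu\log B}{T\nu\lceil\log(2B\Gamma^T+1)\rceil+O(\log\nu)}.
\]
This tends to $\omega$ as $\nu$, then $B$, and then $L$ tend to infinity.

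\emph{Correctness.} Suppose two executions $(X,e,\epsilon)$ and $(X',f,\epsilon')$ look the same to $t$. Put $\Delta=X-X'$. We show that $\Delta=0$.

If $(t,e,f)$ is not critical, there is a matrix $\mathbf H$ over $\mathbb Q(D)$ with $\bF_{\cI,\In(t)}\mathbf H=\mathbf I$ and $\bF_{Z,\In(t)}\mathbf H=\mathbf 0$. Then \eqref{eq:linear} gives $\Delta\equiv0\pmod{D^{T-c}}$, so $\Delta=0$.

Now let the triple be critical. Let $\Theta$ be the matrix obtained by stacking $\Delta$, $\epsilon$ and $-\epsilon'$, so that $\Phi^\top\Theta\equiv0\pmod{D^T}$. Put $\xi=\Delta_i/a_i$, where $\Delta_i$ is the $i$th row of $\Delta$. The matrix $\Theta-\kappa^\top\xi$ satisfies the same congruence, and its $i$th row is zero. The other rows of $\Phi$ are linearly independent, because $a_i\neq0$. Applying a right inverse of the matrix that they form, we get
\[
\Theta\equiv\kappa^\top\xi\pmod{D^{L+c}}.
\]
The entries of $a_i\Delta-\mathbf a^\top\Delta_i$ are then divisible by $D^{L+c}$ and have smaller degree. Hence $\Delta=\mathbf a^\top\xi$ exactly.

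Replace $\epsilon$ by $\alpha\xi$ and $\epsilon'$ by $\alpha'\xi$, and redefine the signals $Y_A$ and $Y'_A$ of the two executions by equality in \eqref{eq:linear}. They do not change modulo $D^{L+c}$. By the choice of $\Lambda$ and $c$, the entries of $\Lambda Y_A$ and $\Lambda Y'_A$ are now polynomials of degree less than $L+c$. So the report of $u$ in the first execution is exactly $\Lambda^2Y_{\In(u)}Y_{\In(u)}^\top$, and likewise in the second.

We use the following fact about matrices over $\mathbb Q(D)$. If $YY^\top=Y'Y'^\top$ and $Y-Y'=\delta\xi$ for a nonzero column $\delta$, then
\begin{equation}\label{eq:gram}
(Y+Y')\xi^\top=0.
\end{equation}
Indeed, $v=(Y+Y')\xi^\top$ satisfies $\delta v^\top+v\delta^\top=2(YY^\top-Y'Y'^\top)=0$. In characteristic zero this forces $v=0$.

Since $n_t\geq3$, the report of $s$ reaches $t$ along a path avoiding $Z$, so it is the same in both executions. Hence $XX^\top=X'X'^\top$, and \eqref{eq:gram} gives $(X+X')\xi^\top=0$.

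Take $g$ from Lemma~\ref{lem:critical}. By 1), the report of $\tail(g)$ is also the same in both executions. By 2), we may apply \eqref{eq:gram} to the signals entering $\tail(g)$. As $g\notin Z$, its signal is the same linear combination of these signals in both executions. Therefore
\begin{align*}
0=(y_g+y'_g)\xi^\top&=\bF_{\cI,g}^\top(X+X')\xi^\top+(\alpha\bF_{e,g}+\alpha'\bF_{f,g})\,\xi\xi^\top\\
&=(\alpha\bF_{e,g}+\alpha'\bF_{f,g})\,\xi\xi^\top.
\end{align*}
By 3), $\xi\xi^\top=0$. A sum of squares in $\mathbb Q(D)$ vanishes only if every term does. So $\xi=0$, and $\Delta=0$. \hfill$\blacksquare$

\section{Concluding Remarks}

We have located the point at which zero-error multicast on unit-capacity networks with cycles becomes undecidable. With one error, the capacity is an integer determined sink by sink from minimum cuts. With two errors, the sink nodes compete, and deciding whether they can all be served at their individual capacity is as hard as recognizing almost entropic matroids.

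Several questions remain. For a single sink node, our reduction needs $z\geq2r+2$ for matroids of rank $r$, so it does not settle small values such as $z=2$. Our theorems concern exact equality and do not say whether $C_z$ can be approximated to any prescribed accuracy. We have also not treated randomized codes, or adversaries that move between edges over time. Finally, the code for one error uses very long packets, and it would be useful to know how short they can be.

\end{document}
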